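# UNFINISHED EM ITERATIONS, MIXTURE LIKELIHOODS, AND THE REGRET OF EMPIRICAL BAYES RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes rules for Gaussian means are often computed by running $k$ steps of the EM algorithm toward the Kiefer–Wolfowitz estimator. We ask what the unfinished computation costs in regret. The iteration is studied on a fixed compact interval supporting the prior, in the limit of an infinitely fine grid. For a uniform start and any prior with finitely many interior atoms, the Kullback–Leibler loss of the fitted mixture is asymptotic to $1/(8k)$ when $1\ll k\ll n$. The regret per observation is asymptotic to $\kappa/k$, where $\kappa\ge 1/2$ is determined by a convex program. For these priors, order $n$ iterations are necessary and sufficient for regret of order $1/n$. For arbitrary priors on the interval we prove a rigidity theorem. If $n^\alpha$ steps from the uniform start, $\alpha<1$, give regret polynomially smaller than $n^{-\alpha}$ for all large $n$, then the prior has a positive density on the whole interval that extends to an entire function.

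## 1. Introduction

The risk theory of nonparametric empirical Bayes rules, from Jiang and Zhang (2009) to Zhang and Volgushev (2026), concerns exact or nearly exact maximizers of the mixture likelihood of Kiefer and Wolfowitz (1956). What is computed is frequently something else: a few hundred steps of the EM iteration of Laird (1978). Koenker and Mizera (2014) found that replacing 100 such steps by an interior point solution improved prediction in simulations. They also mention, with some skepticism, the conjecture that stopping early provides useful regularization. Their comparison raises a question. *What is the regret of the $k$th EM iterate, and how must $k$ grow with the sample size for the unfinished computation to be harmless?*

Let $Y_i\sim\mathcal N(\mu_i,1)$, $i=1,\dots,n$, be independent, with the $\mu_i$ drawn independently from a distribution $F$ on $\Theta=[-B,B]$. A distribution $G$ on $\Theta$ has mixture density $g_G=\varphi*G$ and Bayes rule $\delta_G(y)=y+g_G'(y)/g_G(y)$. We omit the subscript when $G=F$, and write $g_k,\delta_k$ when $G$ is the EM iterate $F_k$, defined by

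$$
dF_{k+1}=D_k\,dF_k,\qquad D_k(\mu)=\frac1n\sum_{i=1}^n\frac{\varphi(Y_i-\mu)}{g_k(Y_i)}.\tag{1}
$$

The starting point is $F_0=(1-\gamma)U+\gamma\varepsilon_0$, where $U$ is uniform on $\Theta$, $\varepsilon_\theta$ is the point mass at $\theta$, and $0\le\gamma<1$. The usual choice is $\gamma=0$; Jiang and Zhang (2009) proposed $\gamma>0$ for sparse problems. For given $n$ and $k$, (1) is the limit of the gridded algorithm as the mesh shrinks. Performance will be measured by

$$
r(G)=\int(\delta_G-\delta)^2g,\qquad r_n(G)=\frac1n\sum_{i=1}^n(\delta_G-\delta)^2(Y_i),\qquad \mathrm{KL}(G)=\int g\log\frac g{g_G}.\tag{2}
$$

The first is the regret for a new observation. The second is the conditional expectation, given the data, of the excess average squared error in the compound problem.

Existing results give sufficient conditions. The likelihood gap of multiplicative algorithms on spaces of measures is $O(\log k/k)$; see Chizat (2022), who also gives lower bounds for particular optimization problems. For finitely supported $F$ and compact $\Theta$, Zhang and Volgushev (2026) prove regret $O_P(1/n)$ for every estimator whose total log likelihood is within a constant of the maximum. Bounds of these two kinds show that order $n\log n$ iterations suffice. They do not exclude the possibility that far fewer would do, since a poor likelihood need not mean a poor decision rule. Indeed, early stopping has been advocated from Laird and Louis (1991) to Mordant et al. (2026).

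Section 2 removes the logarithm, supplies the matching lower bound, and identifies the constants. Section 3 shows that the slowness is not a peculiarity of discrete priors. Both lower bounds hold at individual priors, and allow data-dependent stopping.

The closest statistical analogues concern EM for a symmetric two-component mixture, where order $\sqrt n$ steps arise when the components coincide (Dwivedi et al., 2020; Wu and Zhou, 2021). That algorithm moves its atoms, as does the locally convergent one studied by Polyanskiy and Sellke (2025), whereas (1) can only reweight.

## 2. Discrete Mixing Distributions

A simple calculation indicates what to expect. Suppose that $F=\varepsilon_0$, that $n=\infty$, and that we start from a centered Gaussian distribution on the whole line. The iterates are then Gaussian, with variances obeying $v_{k+1}=v_k-v_k^3/(1+v_k)^2$. Hence $v_k^2\sim1/(2k)$, which gives $r(F_k)\sim1/(2k)$ and $\mathrm{KL}(F_k)\sim1/(8k)$. With several atoms the peaks interact and there is no closed recursion. Nevertheless the constant $1/8$ survives, and $1/2$ becomes a lower bound.

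Let $F=\sum_iw_i\varepsilon_{\theta_i}$ have finitely many atoms, all interior to $\Theta$. Put

$$
I=\{i:F_0\{\theta_i\}=0\},\qquad \omega=\sum_{i\in I}w_i .
$$

Thus $\omega=1$ for the uniform start, and $\omega=1-F\{0\}$ when $\gamma>0$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(g)$, and $\tilde h=\varphi*h$. Consider the closed convex cone

$$
\mathcal V=\{h\in L^2(g)\mid \tilde h\ge0\text{ on }\Theta,\ \tilde h(\theta_i)=0\text{ for all }i\}
$$

and the convex problem

$$
\max\Big\{\sum_{i\in I}w_i\log\tilde h''(\theta_i)\ \Big|\ h\in\mathcal V,\ \|h\|\le1\Big\}.\tag{3}
$$

**Theorem 1.** *Let $F$ have finite support in the interior of $\Theta$, and suppose $\omega>0$.*

*(i) For every $\epsilon>0$ there are constants $c,C>0$, independent of $n$, such that with probability at least $1-\epsilon$,*

$$
\frac ck\le r(F_k)\le\frac Ck\ \text{ for all }1\le k\le n,\qquad r(F_k)\le\frac Cn\ \text{ for all }k>n.\tag{4}
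$$

*(ii) Problem (3) has a unique solution $z$, which is continuously differentiable. Let $k_n\to\infty$ and $k_n\le K_n=o(n)$. Then, in probability and uniformly over $k_n\le k\le K_n$,*

$$
\sqrt k\,(g_k/g-1)\to\tfrac12\sqrt\omega\,z,\qquad \sqrt k\,(\delta_k-\delta)\to\tfrac12\sqrt\omega\,z'\qquad\text{in }L^2(g),
$$

*and, with $\kappa=\omega\|z'\|^2/4$,*

$$
k\,\mathrm{KL}(F_k)\to\frac\omega8,\qquad k\,r(F_k)\to\kappa,\qquad k\,r_n(F_k)\to\kappa.\tag{5}
$$

*(iii) We have $\kappa\ge\omega/2$, with equality if and only if $F$ is a point mass.*

**Remark 1.** By (4), a possibly data-dependent number of steps $\hat k\ge1$ achieves $r(F_{\hat k})=O_P(1/n)$ if and only if $n/\hat k=O_P(1)$. Without binning, each step passes through the sample. Attaining the rate of the Kiefer–Wolfowitz rule by (1) therefore takes effort at least quadratic in $n$.

**Remark 2.** For the uniform start, the first limit in (5) does not depend on the number, locations or masses of the atoms. An initial point mass at zero multiplies it by $1-F\{0\}$, whatever the value of $\gamma\in(0,1)$. This quantifies the benefit of the Jiang–Zhang initialization. The order $1/k$ persists as long as some means are nonzero.

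**Remark 3.** The proof shows that $F_k$ has an asymptotically Gaussian peak at each $\theta_i$, $i\in I$, with precision $\sqrt{\omega k}\,\tilde z''(\theta_i)$. Its height grows like $k^{1/4}$. Problem (3) describes the competition among the peaks: EM maximizes the weighted geometric mean of their precisions, given the norm of the accumulated residual $\sum_{j<k}(g_j/g-1)$.

**Remark 4.** The leading error is deterministic, so it can be removed by Richardson extrapolation. In the range of part (ii), the rule $2\delta_{4k}-\delta_k$ has regret $o_P(1/k)$. Its monotonicity is no longer guaranteed.

## 3. General Mixing Distributions

One might suspect that EM is slow only because a density must imitate point masses, and that smooth priors would reward early stopping. The next result shows how little room there is for this.

**Theorem 2.** *Let $F$ be any distribution on $\Theta$, let $F_0=U$, and let $0<\alpha<\beta\le1$. Suppose that*

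$$
\liminf_{n\to\infty}\ \mathbb P\Big\{\min_{0\le k\le n^\alpha}r(F_k)\le n^{-\beta}\Big\}>0.\tag{6}
$$

*Then $F$ has a density that is strictly positive on all of $\Theta$ and is the restriction of an entire function. Moreover, either $F=U$ or this entire function has a nonreal zero.*

**Remark 5.** The conclusion fails whenever $F$ has an atom, has a density with a jump or kink inside $\Theta$, or has support smaller than $\Theta$. By the last assertion it also fails for a Gaussian prior truncated to $\Theta$, and for every nonconstant density of the form $\exp(\text{polynomial})$. For each such prior there is a sequence of sample sizes along which, with probability tending to one, even the best of the first $n^\alpha$ iterates has regret exceeding $n^{-\beta}$.

**Remark 6.** The threshold $\beta=\alpha$ is the right one. Lemmas 2 and 4 below bound the squared Hellinger error of $g_k$ by $C(\log k/k+\log^2n/n)$, $k\ge2$, for every $F$, with probability tending to one. For compactly supported priors, known inequalities convert this into a regret bound at the cost of logarithmic factors; see Jiang and Zhang (2009) and Chen and Wu (2026). This direction is not new.

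## 4. The Simulation Evidence Revisited

Table 2 of Koenker and Mizera (2014) compares 100 EM steps with the interior point solution for twelve two-point configurations of $n=1000$ means. The excess total squared errors of EM, computed from that table, are as follows.

| Nonzero means | $\mu=3$ | $\mu=4$ | $\mu=5$ | $\mu=7$ |
|---|---|---|---|---|
| 5 | 4 | 3 | 5 | 3 |
| 50 | 9 | 4 | 5 | 3 |
| 500 | 4 | 9 | 3 | 0 |

The risks themselves range from 8 to 458, yet the differences are all small and average 4.3. For a uniform start, Theorem 1 gives a leading term in the total regret of at least $n/(2k)=5$, for every configuration. The agreement is only indicative. The entries contain Monte Carlo error, the grid in the experiment depends on the data, and our theorem concerns the leading term of a regret, not a difference of risks at fixed $n$.

## 5. Conclusion

For discrete priors, an unfinished EM computation has a predictable price, which falls to the level of the sampling error only after order $n$ steps. For all priors outside a narrow analytic class, no smaller power of $n$ gives nearly parametric regret at all large sample sizes.

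Some limits of these results should be kept in view. We have not treated coarse grids or intervals that grow with the data. Theorem 2 gives its lower bound only along a subsequence. Finally, we have not decided whether stopping at a multiple of $n$ can improve on the Kiefer–Wolfowitz rule.

## Appendix A

Let $P_n$ be the empirical distribution and $P$ the distribution with density $g$. Write

$$
\ell(G)=P_n\log g_G,\qquad \ell_k=\ell(F_k),\qquad W_k=-\sum_{j<k}\log D_j,\qquad f_0=\frac{1-\gamma}{2B},
$$

so that $dF_k=e^{-W_k}dF_0$. The norm of $C^m(\Theta)$ is denoted by $|\cdot|_m$.

Since $g_G(y)/\varphi(y)=\int e^{\mu y-\mu^2/2}dG(\mu)$, the ratios $\varphi(y-\mu)/g_G(y)$ and $g_G(y)/g(y)$, their reciprocals, and their derivatives of any fixed order are bounded by $Ce^{C|y|}$. These bounds are uniform in $G$ and $\mu\in\Theta$, and will be used without comment.

Sampling error is controlled by

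$$
Z_n=\sqrt n\int e^{y^2/8}\,\big|(P_n-P)(-\infty,y]\big|\,dy .
$$

The binomial variance formula and the Gaussian tails of $g$ give $\sup_n\mathbb EZ_n<\infty$. Integration by parts gives

$$
|(P_n-P)h|\le Z_n\,n^{-1/2}\sup_y|h'(y)|e^{-y^2/8}.\tag{7}
$$

We work on the event $Z_n\le M$, whose probability is arbitrarily close to one for large $M$. Positive constants $c,C$ may depend on $M,F,B,\gamma$, but not on $n$, $k$ or the sample. By (7), $P_ne^{C|y|}$ is bounded. Hence $|D_k|_3\le C$ and, by Jensen's inequality, $D_k\ge c$ on $\Theta$.

Finally, put $H^2(G)=\int(\sqrt{g_G}-\sqrt g)^2\le\mathrm{KL}(G)$ and $\rho(G)=\int|g_G-g|\,e^{y^2/8}dy$.

**Lemma 1.** *For all $F,G$ on $\Theta$, we have $\rho(G)^2\le C\min\{H^2(G),r(G)\}$, and*

$$
\Big|\int\mu^l\,d(G-F)\Big|\le\min\{C^l\,l^{l/2}\rho(G),\ 2B^l\},\qquad l\ge1.\tag{8}
$$

*Proof.* The bound by $H^2$ is the Cauchy–Schwarz inequality, since $\int e^{y^2/4}(g_G+g)\le C$.

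Let $\psi=\log(g_G/g)$, so that $\psi'=\delta_G-\delta$. We have $|e^{\psi(y)}-e^{\psi(0)}|\le Ce^{C|y|}|\int_0^y\psi'|$. Fubini's theorem and Cauchy–Schwarz then give

$$
\int|g_G-e^{\psi(0)}g|\,e^{y^2/8}dy\le C\int|\psi'(t)|e^{C|t|-3t^2/8}dt\le C\sqrt{r(G)}.
$$

Both densities integrate to one, so $|1-e^{\psi(0)}|$ obeys the same bound. Thus $\rho\le C\sqrt r$.

For (8), the integral equals $\int He_l\,(g_G-g)$. The Hermite polynomial $He_l(y)=\int(y+it)^l\varphi(t)dt$ is at most $C^ll^{l/2}e^{y^2/8}$ in modulus. ∎

The next lemma rests on the classical inequalities for alternating minimization; see Csiszár and Tusnády (1984).

**Lemma 2.** *For every $F$ on $\Theta$,*

$$
\ell_{j+1}-\ell_j\ge c\int(D_j-1)^2dF_j,\qquad \sum_{j<k}(\ell(F)-\ell_j)\le\max_\Theta(-W_k)\le\log(Ck).\tag{9}
$$

*In particular, $\ell(F)-\ell_k\le\log(Ck)/k$.*

*Proof.* The ratio $g_{j+1}(y)/g_j(y)$ is the posterior mean of $D_j$ under the prior $F_j$. By Jensen's inequality, $\ell_{j+1}-\ell_j\ge\int D_j\log D_j\,dF_j$. The first claim follows because $\int D_jdF_j=1$ and $D_j\le C$.

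Next consider the joint law $P_n(dy)\varphi(y-\mu)F(d\mu)/g(y)$. Its second marginal is $dF^+=D\,dF$, where $D(\mu)=P_n[\varphi(\cdot-\mu)/g]$. The conditional mean of $g/g_j$ given $\mu$ is $D_j/D$. Since $\int\log D\,dF^+\ge0$, Jensen's inequality gives

$$
\ell(F)-\ell_j\le\int\log(D_j/D)\,dF^+\le\int\log D_j\,dF^+.
$$

Sum over $j<k$. The last bound in (9) follows from $|W_k'|\le Ck$ and $f_0\int_\Theta e^{-W_k}\le1$. The final assertion follows from the monotonicity of $\ell_j$. ∎

For discrete $F$, finitely many moments control all the distances we need. This device is also central in Zhang and Volgushev (2026). Write $u_G=g_G/g-1$.

**Lemma 3.** *If $F$ has finite support, then $\rho(G)^2$, $r(G)$, $\mathrm{KL}(G)$ and $\|u_G\|^2$ are bounded and comparable, uniformly in $G$. Moreover,*

$$
\Big|\int h\,d(G-F)\Big|\le C|h|_2\|u_G\|,\qquad |u_G|+|u_G'|+|u_G''|\le C\|u_G\|e^{C|y|},\tag{10}
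$$

$$
\mathrm{KL}(G)=\tfrac12\|u_G\|^2+O(\|u_G\|^3),\qquad \ell(F)-\ell(G)=\mathrm{KL}(G)+O(\|u_G\|n^{-1/2}).\tag{11}
$$

*Proof.* Let $q=\prod_i(\mu-\theta_i)^2$, and let $p$ be the Hermite interpolant of $h$ and $h'$ at the atoms. Its coefficients are $O(|h|_2)$, and $|h-p|\le C|h|_2\,q$ on $\Theta$. Since $\int q\,dF=0$, (8) yields $|\int h\,d(G-F)|\le C|h|_2\rho(G)$.

Apply this to $h(\mu)=\partial_y^l[\varphi(y-\mu)/g(y)]$, $l=0,1,2$, to obtain the second part of (10) with $\rho$ in place of $\|u_G\|$. Hence $\|u_G\|\le C\rho$. The reverse inequality is Cauchy–Schwarz.

The remaining claims follow from (10), (7), Lemma 1, and the identities $\mathrm{KL}(G)=P[u_G-\log(1+u_G)]$ and $\delta_G-\delta=u_G'/(1+u_G)$. ∎

***Proof.* [Theorem 1]** Write $u_k=u_{F_k}$, $a_k=\|u_k\|$ and $S_k=\sum_{j<k}u_j$. For $h\in L^2(g)$ we have $|\tilde h|_3\le C\|h\|$ and $\langle h,u_k\rangle=\int\tilde h\,d(F_k-F)$.

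In Steps 1–3 we take $2\le k\le n$ unless otherwise stated. There $o(1)$ refers to $k\to\infty$, uniformly in $n$ and in samples with $Z_n\le M$, and $\tilde O$ suppresses powers of $\log k$.

*Step 1: Preliminary bounds.* Lemma 3 gives $ca_j^2-C/n\le\ell(F)-\ell_j\le Ca_j^2+C/n$ for all $j$. By Lemma 2,

$$
\sum_{j<k}a_j^2\le C\log k,\qquad a_k^2\le\frac{C\log k}k,\qquad a_{j'}^2\le C\Big(a_j^2+\frac1n\Big)\ \text{ for all }j'\ge j.\tag{12}
$$

Replacing $P_n$ by $P$ in $D_j$ changes it by $O(n^{-1/2})$ in $C^3(\Theta)$, by (7). The result is the convolution of $\varphi$ with $1-u_j+u_j^2/(1+u_j)$. Thus $|D_j-1+\tilde u_j|_3\le C(a_j^2+n^{-1/2})$. Since $D_j\ge c$ and $|D_j|_3\le C$, the same bound holds for $|\log D_j+\tilde u_j|_3$. Summing, and using $\|S_k\|^2\le k\sum_{j<k}a_j^2$, we obtain

$$
|W_k-\tilde S_k|_3\le C(\log k+kn^{-1/2}),\qquad |W_k|_3=\tilde O(k^{1/2}).\tag{13}
$$

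*Step 2: The shape of the peaks.* Fix an atom $\theta=\theta_i$, and put $x=\mu-\theta$ and $s=k^{-1/5}$. Let $\chi=\chi_i$ be a fixed smooth function of $x/s$ with values in $[0,1]$, equal to one for $|x|\le s/2$ and to zero for $|x|\ge s$. For large $k$ these windows are disjoint, lie inside $\Theta$, and contain $0$ only if $\theta=0$.

Let $F_k^c$ be the continuous part of $F_k$, with density $f_0e^{-W_k}$, and set

$$
p=\int\chi\,dF_k^c,\qquad v=v_{ik}=\int\chi x^2dF_k^c,\qquad b=W_k'(\theta),\qquad N=N_{ik}=W_k''(\theta).
$$

By (10) and (12), $v\le Ca_k$ and $\int\chi\,dF_k=w_i+\tilde O(k^{-1/10})$. In the same way,

$$
\int\chi x\,dF^c_k=\tilde O(k^{-3/10}),\qquad \int\chi'dF_k^c=\tilde O(k^{1/10}),\qquad \int x\chi'dF_k^c=\tilde O(k^{-1/10}).
$$

A possible atom of $F_k$ at $\theta$ does not contribute to these three integrals or to $v$.

Suppose that $p$ is bounded away from zero, as it is for $i\in I$. Integration by parts gives

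$$
\int\chi W_k'\,dF_k^c=\int\chi'dF_k^c,\qquad \int\chi xW_k'\,dF_k^c=p+\int x\chi'dF_k^c.
$$

Insert $W_k'=b+Nx+O(|W_k|_3x^2)$. The first identity yields $b=\tilde O(k^{1/5})$, and the second then yields $Nv=p+o(1)$. Hence $N\ge c/a_k$, so $Ns^2\to\infty$ and $b^2/N\to0$. Since $|W_k|_3s^3\to0$, we have $W_k=W_k(\theta)+bx+Nx^2/2+o(1)$ uniformly on the window. Consequently

$$
p=(1+o(1))f_0e^{-W_k(\theta)}\sqrt{2\pi/N},\qquad \int\chi\,(W_k-W_k(\theta))\,dF_k^c=\frac p2+o(1).\tag{14}
$$

For $i\in I$ and large $k$ we have therefore shown that, for certain real constants $c_i$,

$$
N_{ik}v_{ik}=w_i+o(1),\qquad N_{ik}\ge c/a_k,\qquad W_k(\theta_i)=-\tfrac12\log N_{ik}+c_i+o(1).\tag{15}
$$

In particular $W_k(\theta_i)=O(\log k)$, and

$$
\int\chi_iW_k\,dF_k=w_iW_k(\theta_i)+w_i/2+o(1).
$$

If $i\notin I$, then $\theta_i=0$ and $p+\gamma e^{-W_k(0)}\to w_i$. Here $p\to0$. Otherwise (14) would hold along a subsequence and force $e^{-W_k(0)}\to\infty$. Thus $W_k(0)\to\log(\gamma/w_i)$. Since $te^{-t}\le1$ and the window shrinks, $\int\chi_iW_k\,dF_k\le w_iW_k(0)+o(1)$.

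Finally, let $\bar\chi=1-\sum_i\chi_i$. Then $\int\bar\chi\,dF_k=\tilde O(k^{-1/10})$, so

$$
\int\bar\chi W_k\,dF_k\le\log k\int\bar\chi\,dF_k+\sup_{t\ge\log k}te^{-t}=o(1).
$$

Adding these contributions gives

$$
\int W_k\,d(F_k-F)\le\frac\omega2+o(1).\tag{16}
$$

*Step 3: The exact order.* By (7) and (10),

$$
\int(D_j-1)\,dF=-P_n\frac{u_j}{1+u_j}=a_j^2+O(a_j^3+a_jn^{-1/2}).
$$

Replacing $D_j-1$ by $\log D_j$ changes the integral by at most $C\int(D_j-1)^2dF$. By (9), and (10) applied to $(D_j-1)^2$, this is at most

$$
C(\ell_{j+1}-\ell_j)+Ca_j(a_j^2+1/n).
$$

Let $k<k'\le\min(2k,n)$ and sum over $k\le j<k'$. We have $\ell_{k'}-\ell_k\le\log(Ck)/k+C/n$, and the terms $a_j^3$ and $a_j/n$ sum to $o(1)$ by (12). The sum of the $\int\log D_j\,dF$ is $\int(W_k-W_{k'})dF$, which Step 2 evaluates. Thus $\Sigma=\sum_{j=k}^{k'-1}a_j^2$ satisfies

$$
\Sigma=\frac12\sum_{i\in I}w_i\log\frac{N_{ik'}}{N_{ik}}+O\big(\sqrt{k\Sigma/n}\big)+o(1).\tag{17}
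$$

Let $A=\max_{1\le j\le n}\sqrt j\,a_j$, attained at $k'$. If $k'$ is below a suitable constant, then $A\le C$. Otherwise take $k=\lceil k'/2\rceil$. We have $\|S_{k'}\|\le C+2A\sqrt{k'}$, so (13) gives $N_{ik'}\le C(1+A)\sqrt{k'}$. By (15), $N_{ik}\ge c\sqrt k/A$. Hence (17) implies $\Sigma\le C\log(2+A)$. The last part of (12) gives $A^2\le C\Sigma+C$, and therefore $A\le C$.

It follows that $N_{ik}\le C\sqrt k$. By (15), $a_k\ge c/\sqrt k$ for all sufficiently large $k\le n$. For bounded $k$, the inequality $F_k\ge c^kF_0$ and (10) with $h=q$ bound $a_k$ away from zero. For $k>n$, (12) gives $a_k^2\le C(a_n^2+1/n)\le C/n$. Lemma 3 now proves (i).

*Step 4: The convex problem.* The feasible set of (3) is weakly compact, and the objective is concave and weakly upper semicontinuous. The objective is finite at a positive multiple of the polynomial $h$ with $\tilde h=q$. Solutions therefore exist and form a convex set. By scaling they all have norm one, so there is only one, $z$.

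Put $m_i=\tilde z''(\theta_i)>0$ for $i\in I$. For $h\in\mathcal V$, differentiating the objective along $(z+th)/\|z+th\|$ at $t=0+$ gives

$$
\sum_{i\in I}w_i\,\tilde h''(\theta_i)/m_i\le\omega\langle z,h\rangle.\tag{18}
$$

*Step 5: The limit.* From now on, limits are taken along an arbitrary sequence of $n$, $k$ and samples with $Z_n\le M$, $k\to\infty$ and $k/n\to0$. Because the sequence is arbitrary, each estimate also holds uniformly over indices $j\in[\sqrt k,k]$. By Step 3, smaller indices are negligible in the sums below.

By (10), (13), (16) and $a_k\le Ck^{-1/2}$, we have $\langle S_k,u_k\rangle\le\omega/2+o(1)$. Summing $\|S_{j+1}\|^2-\|S_j\|^2=2\langle S_j,u_j\rangle+a_j^2$ gives

$$
\|S_k\|^2\le(\omega+o(1))k.\tag{19}
$$

Let $h$ be a weak subsequential limit of $S_k/\sqrt k$, so that $\|h\|\le\sqrt\omega$. By (13), $W_k/\sqrt k\to\tilde h$ and $W_k''/\sqrt k\to\tilde h''$ pointwise on $\Theta$ along the subsequence. Since $W_k\ge-\log(Ck)$ and $W_k(\theta_i)=O(\log k)$, we have $h\in\mathcal V$. Applying (18) to every such limit shows that

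$$
\sum_{i\in I}w_iN_{ik}/m_i\le(\omega^{3/2}+o(1))\sqrt k .
$$

Now $\tilde z\ge0$ on $\Theta$, and $\tilde z=(m_i/2+o(1))x^2$ on the window at $\theta_i$, $i\in I$. By (15) and Cauchy–Schwarz,

$$
\langle z,u_k\rangle=\int\tilde z\,dF_k\ge\frac{1-o(1)}2\sum_{i\in I}\frac{w_im_i}{N_{ik}}\ge\frac{1-o(1)}2\sqrt{\frac\omega k}.\tag{20}
$$

Summation gives $\langle z,S_k\rangle\ge(1-o(1))\sqrt{\omega k}$. Together with (19) and $\|z\|=1$, this forces $S_k/\sqrt k\to\sqrt\omega\,z$ in norm. In particular $N_{ik}\sim m_i\sqrt{\omega k}$.

It remains to pass from the sum to its last term. For fixed $\lambda\in(1/2,1)$, (17) now gives

$$
\sum_{\lambda k\le j<k}a_j^2\to\frac\omega4\log\frac1\lambda .
$$

By (11) and the monotonicity of $\ell_j$, we have $a_k^2\le a_j^2+o(1/k)$ in this range. Letting $\lambda\uparrow1$ yields $\limsup ka_k^2\le\omega/4$. With (20), this proves $\sqrt k\,u_k\to\frac12\sqrt\omega\,z$ in norm, and (11) gives $k\,\mathrm{KL}(F_k)\to\omega/8$.

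By (10), $\sqrt k\,u_k$ and its first two derivatives are bounded by $Ce^{C|y|}$. The Arzelà–Ascoli theorem shows that $z$ is continuously differentiable, that $|z|+|z'|\le Ce^{C|y|}$, and that the first derivatives converge locally uniformly. Dominated convergence gives the limits of $\sqrt k(\delta_k-\delta)$ and $k\,r(F_k)$. By (7) and (10), $r_n(F_k)-r(F_k)=O(a_k^2n^{-1/2})$. Since $M$ was arbitrary, (ii) follows.

*Step 6: The constant $\kappa$.* Each $\theta_i$ is an interior minimum of $\tilde z$, so $\tilde z(\theta_i)=\tilde z'(\theta_i)=0$. These numbers are the Hermite coefficients of $z$ of orders zero and one under $\mathcal N(\theta_i,1)$. Hence

$$
\int z'(y)^2\varphi(y-\theta_i)\,dy\ge2\int z(y)^2\varphi(y-\theta_i)\,dy,
$$

with equality only if $z$ is a multiple of $(y-\theta_i)^2-1$. Averaging with weights $w_i$ gives $\|z'\|^2\ge2$, strictly if there are two or more atoms. For a single atom $\theta$ we have $\tilde h''(\theta)=\langle h,(y-\theta)^2-1\rangle$. The maximizer over the unit ball is $((y-\theta)^2-1)/\sqrt2$, which belongs to $\mathcal V$ and gives equality. ∎

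For Theorem 2 we need a standard entropy bound, in the manner of Ghosal and van der Vaart (2001).

**Lemma 4.** *For any $F$ on $\Theta$, with probability tending to one, $\ell(F)-\ell(G)\ge H^2(G)-C\log^2n/n$ for all $G$ on $\Theta$.*

*Proof.* Write $g_G(y)/\varphi(y)=\sum_lb_l(By)^l/l!$, where $|b_l|\le1$. On $|y|\le\log n$ this ratio is at least $cn^{-B}$, and the terms with $l>C\log n$ contribute at most $n^{-B-2}$. Group the distributions $G$ by rounding the remaining $b_l$ to precision $n^{-2B-2}$. There are at most $\exp(C\log^2n)$ groups.

Within a group, density ratios are $1+O(n^{-2})$ on $|y|\le\log n$. Thus $H^2$ varies by $O(n^{-2})$. So does $\ell$ on the event $\max|Y_i|\le\log n$, whose probability tends to one. For one representative of each group,

$$
\mathbb E\exp\{\tfrac n2(\ell(G)-\ell(F))\}=(1-H^2(G)/2)^n\le e^{-nH^2(G)/2}.
$$

Markov's inequality and a union bound complete the proof. ∎

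***Proof.* [Theorem 2]** We compare fits at sample sizes $n$ and $2n$. This follows the pattern of Bernstein's inverse theorems in approximation theory; see Neubauer (1997) for converse results in linear regularization.

*Step 1: A sequence of good fits.* Let $n$ run through the large powers of two, and take $M$ large. By (6), we can fix for each $n$ a sample satisfying $Z_n\le M$ and the inequality of Lemma 4, together with an index $k_n\le n^\alpha$ such that $r(F_{k_n})\le n^{-\beta}$. Write $G_n=F_{k_n}$ and $V_n=W_{k_n}$ for this sample. By Lemma 1, $\rho(G_n)\le Cn^{-\beta/2}$, so $G_n\to F$ weakly by (8).

Let $\bar D_j$ and $\bar W_j$ be defined by the iteration with $P$ in place of $P_n$. If $|W_j-\bar W_j|\le t$ on $\Theta$, then the corresponding log mixture densities differ by at most $t$. By (7), $|\log D_j-\log\bar D_j|\le t+Cn^{-1/2}$ on $\Theta$. Induction gives, for each fixed $j$,

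$$
\sup_\Theta|W_j-\bar W_j|=O(n^{-1/2}).\tag{21}
$$

For complex $\zeta$, the ratio $\varphi(y-\zeta)/g_G(y)$ and its $y$-derivative are at most $Ce^{y^2/8+C|\zeta|^2}$ in modulus. Hence $D_j$ and $\bar D_j$ are entire, of order at most two.

Steps 2–4 prove the following claim: *either $F=U$, or $F$ has a positive density on $\Theta$ with an entire extension that vanishes at every zero of $\bar D_0$.* If $k_n$ takes some value $k$ infinitely often, (21) shows that $F$ has density $f_0\prod_{j<k}\bar D_j$, and the claim holds. We may thus assume $k_n\to\infty$.

*Step 2: Analytic structure.* We have

$$
D_j(\zeta)-1=(P_n-P)\frac{\varphi(\cdot-\zeta)}{g_j}+\int\frac{\varphi(y-\zeta)}{g_j(y)}\,(g-g_j)(y)\,dy .
$$

By (7) and Lemmas 1, 2 and 4, for $j\le n^\alpha$,

$$
|D_j(\zeta)-1|\le C\big(n^{-1/2}+\rho(F_j)\big)e^{C|\zeta|^2}\le C\sqrt{\frac{\log(j+2)}{j+1}}\;e^{C|\zeta|^2}.
$$

Fix $R\ge2B+1$. Choose $j_0\ge1$, independent of $n$, such that $|D_j-1|\le1/2$ on $|\zeta|\le R$ for $j_0\le j<k_n$. For large $n$ write $V_n=W_{j_0}+T_n$, where

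$$
T_n=A_n+E_n,\qquad A_n=\sum_{j_0\le j<k_n}(1-D_j),\qquad E_n=\sum_{j_0\le j<k_n}(D_j-1-\log D_j).
$$

The function $A_n$ is entire, with $|A_n(\zeta)|\le Cn^{\alpha/2}(\log n)e^{C|\zeta|^2}$. The function $E_n$ is holomorphic and bounded by $C_R\log^2n$ on $|\zeta|\le R$. By Cauchy's estimates, their Taylor coefficients of order $l\ge1$ satisfy

$$
|A_{n,l}|\le n^{\alpha/2}(\log n)\,C^l\,l^{-l/2},\qquad |E_{n,l}|\le C_R(\log^2n)R^{-l}.\tag{22}
$$

Put $L=\log n/\log\log n$. For fixed $t>0$ and $l\sim tL$, we have $l^{l/2}=n^{t/2+o(1)}$ and $C^l=n^{o(1)}$. Also $(\log^2n)e^{-tL}$ is summable over powers of two.

*Step 3: Successive fits are very close.* Their symmetrized Kullback–Leibler divergence is

$$
J_n=\int(V_{2n}-V_n)\,d(G_n-G_{2n}).
$$

By (21), the two terms $W_{j_0}$ together contribute $O(n^{-1/2})$. By (8), the $l$th moment of $G_n-G_{2n}$ is at most $\min\{C^ll^{l/2}n^{-\beta/2},2B^l\}$ in modulus, and its total mass is zero.

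Integrate the Taylor series term by term, using the first moment bound for small $l$ and the second for large $l$. Splitting at $l=\beta L$, (22) shows that $A_n$ and $A_{2n}$ contribute at most $n^{(\alpha-\beta)/2+o(1)}$. Splitting at $l=\beta L/2$ shows that $E_n$ and $E_{2n}$ contribute at most

$$
C_R(\log^2n)\big\{n^{-\beta/4+o(1)}+(B/R)^{\beta L/2}\big\}.
$$

Since $\alpha<\beta$ and $J_n$ does not depend on $R$, we conclude that

$$
J_n=O(e^{-tL})\quad\text{for every }t>0.\tag{23}
$$

By Pinsker's inequality, the densities $f_0e^{-V_n}$ form a Cauchy sequence in $L^1(\Theta)$. Their limit $f$ is a density of $F$. Choose $\eta>0$ such that $\{f\ge2\eta\}$ has Lebesgue measure at least $3\eta$. For large $n$, the densities of $G_n$ and $G_{2n}$ both exceed $\eta$ on a set of measure at least $2\eta$. Since $(a-b)\log(a/b)\ge\min(a,b)\log^2(a/b)$, Chebyshev's inequality gives a set $X_n\subset\Theta$ of measure at least $\eta$ on which

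$$
|V_{2n}-V_n|\le\sqrt{J_n}/\eta.\tag{24}
$$

*Step 4: Extension to the plane.* Fix $t\ge B+1$, and use the decomposition of Step 2 with $R=48Bt/\eta$. Since $3\eta\le2B$, we have $R\ge2t$. Let $p_n$ be the Taylor polynomial of $T_{2n}-T_n$ of degree $\lceil L\rceil$. By (22) and $\alpha<1$, for $\tau\in\{B,t\}$ and large $n$,

$$
\sup_{|\zeta|\le\tau}|T_{2n}-T_n-p_n|\le n^{(\alpha-1)/2+o(1)}+C_R(\log^2n)(\tau/R)^L\le C_R'(\log^2n)(\tau/R)^L.\tag{25}
$$

Together with (21), (23) and (24), this gives $|p_n|\le C_R(\log^2n)(B/R)^L$ on $X_n$.

For a polynomial $p$ of degree at most $m$, the inequalities of Remez and Bernstein (see Borwein and Erdélyi, 1995) give

$$
\sup_\Theta|p|\le(8B/\eta)^m\sup_{X_n}|p|,\qquad \sup_{|\zeta|\le t}|p|\le(3t/B)^m\sup_\Theta|p|.
$$

By the choice of $R$, and (25) with $\tau=t$,

$$
\sup_{|\zeta|\le t}|T_{2n}-T_n|\le C_R(\log^2n)\,2^{-L}.
$$

These bounds are summable, so $T_n$ converges uniformly on $|\zeta|<t$ to a holomorphic function $T$. By (21),

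$$
f=f_0\,e^{-T}\prod_{j<j_0}\bar D_j\quad\text{almost everywhere on }\Theta .
$$

The right side is positive on $\Theta$, holomorphic on $|\zeta|<t$, and vanishes at the zeros of $\bar D_0$ in that disc. As $t$ is arbitrary, the claim of Step 1 follows.

*Step 5: Zeros.* Suppose that $F\ne U$. Since $f$ is bounded above and away from zero on $\Theta$, the same is true on $\mathbb R$ of $g/g_U$, and hence of $\bar D_0=\varphi*(g/g_U)$. In particular $\bar D_0$ has no real zeros.

If it had no zeros at all, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two. The two-sided bound on $\mathbb R$ would force it to be constant. Gaussian convolution is injective on bounded functions, so $g/g_U$ would be constant, giving $F=U$. Thus $\bar D_0$ has a nonreal zero, and so does the extension of $f$. ∎
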